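\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Bound on Adaptive Labeling for\\ Prediction-Powered Inference with Attractive Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Labels in the same cluster are informative about one another. A researcher might therefore hope to gain precision by choosing each label in light of earlier ones and by modeling their joint distribution. We bound this gain when, given the predictors, the labels are coordinates of an \emph{attractive} pairwise graphical model, possibly with latent variables. The graph and the strength of dependence are arbitrary. We construct a score whose projection on each label is that label's rank score and whose information is subadditive under every sequential labeling rule. It gives a closed-form variance bound for all regular estimators of the population mean under all adaptive labeling protocols. For binary labels and equal inclusion probabilities, the bound for independent units survives with no loss. In that case Cluster-Robust PPI++, with conditional-mean predictions and independent labeling, is within a sharp factor of two of the smallest variance. When the budget is small enough that Neyman allocation gives each cluster at most one label, a non-adaptive design is exactly optimal among all protocols for binary labels with equal variances within clusters. It is within a factor $\pi/3$ for labels with Gaussian marginals. These comparisons take the conditional mean and variance of each label as known. Examples show that the gain can be unbounded for binary labels with very unequal variances, and for labels that are only positively associated.

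\smallskip
\noindent\textbf{Keywords:} prediction-powered inference, partially labeled clusters, adaptive sampling, Godambe--Joshi bound, total positivity

\section{Introduction}

Prediction-powered inference (PPI) uses a small number of human labels to correct a large number of machine predictions \citep{ppi,ppipp}. The units often come in dependent groups, such as the frames of one video. \citet{bh} extend PPI++ to such clusters, including clusters in which only some units are labeled. They also compare labeling designs, and in their application it is best to spread the labels over all clusters. Their comparison covers one estimator and designs that ignore the data. They leave open what can be gained by labeling in response to predictions or to labels already collected, and how costs should guide the allocation.

There is reason to expect large gains. An annotator who finds a prediction error could inspect the neighboring frames, and an estimator could use each label to impute the rest of its cluster. The same reasoning motivates sequential and adaptive designs in survey sampling \citep{zacks,thompson}.

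Existing theory does not say how large these gains can be. The bound of \citet{gj}, the allocation rules of active inference \citep{active,opal}, and the bound of \citet{armstrong} for adaptive designs all concern independent units. For dependent units with non-adaptive observation patterns, the efficiency bound is the value of an operator inversion or an infinite-dimensional minimization \citep{rrz,berrett,ray}. Matrix formulas are available for linear estimators \citep{ms} and for the worst distribution with a given covariance \citep{multippi}. They do not limit what a nonlinear, adaptive method can do at a given distribution.

We give an explicit limit for \emph{attractive} clusters. This class includes persistent binary Markov chains, autologistic models with nonnegative interactions, and the usual random-intercept models. Our lower bound holds at each such distribution, for every adaptive labeling protocol and every regular estimator. It shows that a protocol can be replaced by a non-adaptive two-stage design that costs no more and has at most $1+1/\gamma$ times the variance. Here $\gamma$ depends only on the conditional distributions of single labels. It equals $1$ for binary labels with equal variances within clusters, and $3/\pi$ for Gaussian labels with any variances. If the Neyman allocation gives each cluster at most one label, the factor falls to $1/\gamma$. The replacement uses each label's conditional mean and variance, and needs no model of the dependence.

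The main technical result is an information inequality with constant one (Theorem~\ref{thm:info}). Its proof starts from the cluster swapping coupling of two independent copies of a random field \citep{sheffield}, which has precursors in \citet{vdb} and \citet{cmr}. We explore this coupling along the labeling rule, and reveal enough at each step to make the unexplored parts of the two copies independent again. The rank scores then form a martingale.

For independent binary labels, the inequality reduces to the argument behind the decision tree inequality of \citet{os}. For dependent labels, \citet{drt} bound the variance of a monotone function in terms of query probabilities and covariances. \citet{gp} bound what non-adaptive samples reveal about Ising models. To our knowledge, no earlier result gives a constant-one information bound for sequential rules on general attractive fields.

Section~\ref{sec:scope} shows that the factor two and the dependence on $\gamma$ are both needed. It also extends the binary bound to all totally positive distributions, for unbiased estimators under non-adaptive designs.

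\section{Methods}

Section~\ref{sec:dgp} defines attractive clusters, and Section~\ref{sec:protocols} describes the protocols and estimators being compared. Section~\ref{sec:info} states the information inequality. Section~\ref{sec:bound} turns it into a variance bound, whose consequences for design are in Section~\ref{sec:design}. Section~\ref{sec:general} treats other estimands. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Data generating process}\label{sec:dgp}

A cluster consists of predictors $X$ and real-valued labels $Y=(Y_1,\dots,Y_m)$. The variable $X$ contains the size $m\ge1$ and everything else known before labeling, including any machine predictions. With $T=\sum_iY_i$ and $\kappa=\E[m]$, the estimand is the unit-level mean $\theta^\star=\E[T]/\kappa$.

\begin{definition}[Attractive fields]\label{def:attr}
A random vector $W$, indexed by the nodes of a finite graph, is an \emph{attractive field} if its law has the form
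\[
\prod_{e=\{u,v\}}\psi_e(w_u,w_v)\prod_v\nu_v(dw_v).
\]
Here the $\nu_v$ are $\sigma$-finite Borel measures on $\mathbb R$, and each edge function $\psi_e:\mathbb R^2\to[0,\infty)$ is Borel and satisfies
\begin{equation}\label{eq:tp2}
\psi_e(a,b)\,\psi_e(a',b')\ge\psi_e(a,b')\,\psi_e(a',b)\qquad\text{whenever }a\ge a'\text{ and }b\ge b'.
\end{equation}
A vector $Y$ is \emph{attractive} if it is a subvector of an attractive field. The other coordinates are latent.
\end{definition}

\begin{assumption}\label{as:main}
The clusters $(X_g,Y_g)$, $g=1,\dots,G$, are i.i.d.\ with law $P$, with $\E[m^2]<\infty$ and $\E[(\sum_i|Y_i|)^2]<\infty$. Given $X$, the vector $Y$ is attractive, with a representation that depends measurably on $X$.
\end{assumption}

\begin{example}[Attractive models]
The following models satisfy Definition~\ref{def:attr}. Their parameters may depend on $X$ and vary across units.
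\begin{enumerate}
\item Binary Markov chains with $\Pb(Y_{i+1}=1\mid Y_i=1)\ge\Pb(Y_{i+1}=1\mid Y_i=0)$.
\item Ising or autologistic models with nonnegative interactions, on any graph and with any external fields.
\item Random-intercept generalized linear models with canonical link and any intercept distribution.
\item Gaussian vectors whose precision matrix has nonpositive off-diagonal entries.
\item Any model in which each label is drawn independently given one coordinate of an attractive field, from a family with increasing likelihood ratio. This covers thresholded and hidden Markov versions of the models above.
\end{enumerate}
In each case the factors of the joint density satisfy \eqref{eq:tp2}.
\end{example}

We write
\[
f_i=\E[Y_i\mid X],\qquad \sigma_i^2=\Var(Y_i\mid X),\qquad \tau^2=\Var(T\mid X),\qquad V_X=\Var\Big(\sum_i(f_i-\theta^\star)\Big).
\]
Throughout, $0/0=0$ and $x/0=\infty$ for $x>0$.

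\subsection{Labeling protocols and estimators}\label{sec:protocols}

A \emph{protocol} sees $X_1,\dots,X_G$ and then requests labels one at a time. Each request, and the decision to stop, is a measurable function of the predictors, an independent random seed, and the labels seen so far. A protocol may switch between clusters and return to them.

Let $\xi_{g,i}$ indicate that unit $i$ of cluster $g$ is labeled. For a sequence of protocols, define under $P$
\[
\pi_{i}^{(G)}(x)=\frac1G\sum_g\Pb(\xi_{g,i}=1\mid X_g=x),\qquad
\alpha^{(G)}(x)=\frac1G\sum_g\Pb\Big(\sum_i\xi_{g,i}\ge1\,\Big|\,X_g=x\Big).
\]
We denote their weak limits in $L^2$ by $\pi_i$ and $\alpha$. These exist along a subsequence, to which we pass if necessary. Thus $\pi_i$ is an inclusion probability averaged over the unknown labels, and $\alpha$ is the probability that a cluster is opened for labeling.

An estimator $\hat\theta_G$ is any function of the observed data and the seed. For bounded $s$ with $\E[s(X,Y)]=0$, let $P_{s,G}$ have density $1+s/\sqrt G$ with respect to $P$. The estimator is \emph{regular} if, under $P_{s,G}$, the error $\sqrt G\{\hat\theta_G-\theta^\star(P_{s,G})\}$ has a limit law that does not depend on $s$. Its \emph{asymptotic variance} $V\in[0,\infty]$ is the variance of that law. The perturbations are unrestricted, in keeping with the goal of inference under arbitrary within-cluster dependence.

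Our benchmark is the weighted PPI estimator
\begin{equation}\label{eq:ppi}
\hat\theta^{\rm PP}=\frac{\sum_g\hat T_g}{\sum_gm_g},\qquad
\hat T=\sum_i\Big\{f_i+\frac{\xi_i}{\Pb(\xi_i=1\mid X)}(Y_i-f_i)\Big\}.
\end{equation}
We use it with designs that are applied independently to each cluster and depend only on its predictors. The central limit theorem for i.i.d.\ clusters then gives
\begin{equation}\label{eq:ppivar}
\kappa^2V^{\rm PP}=V_X+\E[\Var(\hat T\mid X)],
\end{equation}
provided the right side is finite. Suppose units are labeled independently with a common probability $\mu$. Then \eqref{eq:ppi} is asymptotically equivalent to the estimator of \citet{bh} with predictions $f_i$ and tuning parameter $\lambda=1-\mu$. Their power tuning can only lower its asymptotic variance.

\subsection{An information inequality for sequential labeling}\label{sec:info}

Fix $X$ in this subsection. A \emph{sequential rule} is a protocol for the single vector $Y$. Let $S$ be the set it labels, let $\pi_i=\Pb(i\in S)$, and let $\F$ be generated by the seed, $S$ and $Y_S$.

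For a distribution $F$ on $\mathbb R$, define the centered rank score
\[
R_F(y)=F\big((-\infty,y)\big)-F\big((y,\infty)\big).
\]
Let $R_i$ be the rank score of $Y_i$ under its own distribution, and let $Y_i'$ be an independent copy of $Y_i$. Put
\[
r_i=\Var(R_i)\le\tfrac13,\qquad c_i=\Cov(Y_i,R_i)=\tfrac12\E|Y_i-Y_i'|.
\]
For a label in $\{0,1\}$, $R_i=Y_i-f_i$ and $r_i=c_i=\sigma_i^2$.

\begin{theorem}[Rank score inequality]\label{thm:info}
Let $Y$ be attractive. There is a function $h$ with $|h|\le m$ and $\E[h(Y)\mid Y_i]=R_i$ for all $i$, such that every sequential rule satisfies
\begin{equation}\label{eq:info}
\E\big[\,\E[h(Y)\mid\F]^2\,\big]\le\sum_i\pi_ir_i.
\end{equation}
If the labels have finite variances, then every $\F$-measurable estimator with $\E[\hat T\mid Y]=T$ satisfies
\begin{equation}\label{eq:gj}
\Var(\hat T)\ge\frac{(\sum_ic_i)^2}{\sum_i\pi_ir_i}.
\end{equation}
\end{theorem}

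\begin{remark}
The left side of \eqref{eq:info} is the Fisher information about $t$, at $t=0$, in the model $(1+th)\,dP$. The right side adds up the information that each requested label would carry if it were observed alone. One function $h$ serves all rules, and equality holds for any rule that requests a single label.
\end{remark}

\begin{example}[The Godambe--Joshi bound]
For independent labels and a non-adaptive design, the bound of \citet{gj} is equivalent to $\Var(\hat T)\ge\sum_i\sigma_i^2/\pi_i$. The variance is over both the labels and the design. For binary labels with $\pi_i=\mu$, inequality \eqref{eq:gj} reads
\[
\Var(\hat T)\ge\frac1\mu\sum_i\sigma_i^2 .
\]
The classical bound therefore holds unchanged under attractive dependence and sequential sampling.
\end{example}

\subsection{A variance bound for all protocols}\label{sec:bound}

From now on $c_i$ and $r_i$ are computed given $X$.

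\begin{theorem}[Variance bound]\label{thm:bound}
Under Assumption~\ref{as:main}, every regular estimator under every sequence of protocols satisfies
\begin{equation}\label{eq:bound}
\kappa^2V\ \ge\ V_X+\E\left[\max\left\{\frac{\tau^2}{\alpha},\ \frac{(\sum_ic_i)^2}{\sum_i\pi_ir_i}\right\}\right].
\end{equation}
\end{theorem}

The first term in the maximum reflects the number of clusters opened. The second reflects the number of labels, and involves only their marginal distributions given $X$.

\begin{example}[No clustering]
If $m=1$, then $\alpha=\pi_1$ and $c_1^2\le r_1\sigma_1^2$. The bound becomes $\Var(f_1)+\E[\sigma_1^2/\pi_1]$, the familiar efficiency bound for independent units \citep{rrz,armstrong}.
\end{example}

A version with a smaller constant holds for any number of clusters, including one. Let $\mathcal N(P)$ contain the cluster distributions that have the same law of $X$ as $P$, and under which each single label has conditional density at most $2$ relative to its conditional law under $P$. Let $d_i=\Pb(Y_i\ne Y_i'\mid X)$.

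\begin{proposition}[Finite-sample bound]\label{prop:finite}
Under Assumption~\ref{as:main}, fix $G$ and a protocol, and put $n_*=\max\{1,\E\sum_{g,i}\xi_{g,i}d_{g,i}\}$. Any confidence interval with coverage at least $95\%$ throughout $\mathcal N(P)$ has expected length under $P$ at least
\[
\frac{1.4}{\sqrt{2n_*}}\cdot\frac{\E[\sum_ic_i]}{\kappa}.
\]
\end{proposition}

For binary labels with a common conditional variance $\sigma^2$ and $n\ge1/(2\sigma^2)$ expected labels, this length is $0.7\sigma/\sqrt n$.

\subsection{Design choices}\label{sec:design}

Let $\gamma\in(0,1]$ be a constant such that, almost surely,
\begin{equation}\label{eq:gamma}
\Big(\sum_ic_i\Big)^2\ge\gamma\,\max_ir_i\,\Big(\sum_i\sigma_i\Big)^2.
\end{equation}
If the labels come from one location--scale family, $\gamma$ can be taken to be the squared correlation between a label and its rank. Table~\ref{tab:gamma} lists some values.

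\begin{table}[h]
\centering
\caption{Valid choices of $\gamma$. Each condition concerns single labels given $X$.}\label{tab:gamma}
\smallskip
\begin{tabular}{lc}
\toprule
Labels & $\gamma$\\
\midrule
Binary, with equal variances within each cluster & $1$\\
Uniform, with any locations and scales & $1$\\
Gaussian, with any locations and scales & $3/\pi$\\
Any distributions with kurtosis at most $K$ & $3/(K+3)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[The gain from adaptive labeling]\label{thm:design}
Suppose Assumption~\ref{as:main} holds and $\E[\sum_i\sigma_i]>0$. Consider any sequence of protocols and any regular estimator with asymptotic variance $V<\infty$. Put $n(X)=\sum_i\pi_i$ and $\bar n=\E[n(X)]$.
\begin{enumerate}
\item[(a)] Suppose the labels are binary and $\pi_i=\mu$ for every unit. Then labeling units independently with probability $\mu$ gives
\[
V^{\rm PP}\le(2-\mu)V.
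\]
\item[(b)] Suppose \eqref{eq:gamma} holds. Select each cluster with probability $\alpha$, and label the units of a selected cluster independently with probabilities
\[
q_i=\min\Big\{1,\ \frac{n(X)\,\sigma_i}{\alpha\sum_j\sigma_j}\Big\}.
\]
Given $X$, this design opens the cluster with probability at most $\alpha$ and uses at most $n(X)$ labels on average. It gives
\[
V^{\rm PP}\le(1+1/\gamma)V.
\]
\item[(c)] Suppose \eqref{eq:gamma} holds and the Neyman probabilities $\pi_i^*=\bar n\sigma_i/\E[\sum_j\sigma_j]$ satisfy $\sum_i\pi_i^*\le1$ almost surely. Label at most one unit in each cluster, choosing unit $i$ with probability $\pi_i^*$. This design uses $\bar n$ labels per cluster on average and gives
\[
V^{\rm PP}\le V/\gamma.
\]
If $\gamma=1$, it is exactly optimal among all protocols and regular estimators with this label budget.
\end{enumerate}
\end{theorem}

Part (a) needs no condition on the variances. It covers all the designs compared by \citet{bh}, as well as systematic sampling and any sequential protocol with equal inclusion probabilities.

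Part (b) applies to any cost made up of a price for opening a cluster and a price per label, both of which may depend on $X$. Under every such cost, the best two-stage design is within the factor $1+1/\gamma$ of the best protocol.

\begin{remark}
The benchmark uses the true $f_i$, and parts (b) and (c) also use the true $\sigma_i$. Poor predictions can lose much more. In part (a), using other predictions $\tilde f_i$ in \eqref{eq:ppi} adds exactly $(1/\mu-1)\E[\sum_i(\tilde f_i-f_i)^2]$ to $\kappa^2V^{\rm PP}$.
\end{remark}

\subsection{General estimands}\label{sec:general}

Suppose a parameter has full-data influence function $\kappa^{-1}\{\beta(X)T+\beta_0(X)\}$ with finite variance. Examples are the mean of the cluster means and the least squares coefficients on cluster-level regressors. Theorem~\ref{thm:bound} then holds with $V_X$ replaced by $\Var(\beta\sum_if_i+\beta_0)$ and the maximum multiplied by $\beta^2$. Appendix~\ref{app:bound} gives the required change to the proof.

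\section{Sharpness and Scope}\label{sec:scope}

\subsection{The factor two}

Let each cluster contain $k$ identical binary labels with variance $\sigma^2$, and let there be no predictors. This model is attractive, with $\psi_e(a,b)=\one\{a=b\}$. Take $\mu=1/k$.

Labeling one random unit per cluster gives $\kappa^2V=k^2\sigma^2$, which equals the bound \eqref{eq:bound}. Independent labeling gives $\kappa^2V^{\rm PP}=k^2\sigma^2+(k-1)k\sigma^2$. The ratio is $2-\mu$, so Theorem~\ref{thm:design}(a) is sharp whenever $1/\mu$ is an integer.

\subsection{When adaptive labeling helps}

Let $A,B_1,\dots,B_{k^2}$ be independent Bernoulli$(1/k)$ variables, and take the labels to be $A,AB_1,\dots,AB_{k^2}$. This vector is attractive. The first label signals whether the much rarer events can occur.

Label $A$ first. If $A=1$, label a simple random sample of $k$ other units, with mean $\bar B$. This rule uses two labels on average. The estimator $\hat T=A(1+k^2\bar B)$ is unbiased for $T$, and
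\[
\Var(\hat T)\le\{(1+k)^2+k^2\}/k\le5k .
\]
With any non-adaptive design of two expected labels, the estimator $\hat T$ in \eqref{eq:ppi} has variance at least $(\sum_i\sigma_i)^2/2\sim k^2/2$, because all covariances are nonnegative. The best constant in \eqref{eq:gamma} is $\gamma\sim1/k$. A loss of order $1/\gamma$ therefore does occur.

\subsection{Weaker forms of positive dependence}

A law $Q$ on $\{0,1\}^m$ is \emph{totally positive} if $Q(y\vee z)Q(y\wedge z)\ge Q(y)Q(z)$ for all $y,z$. This definition allows interactions of any order. For non-adaptive designs, the binary case of \eqref{eq:gj} needs no pairwise representation.

\begin{theorem}[Totally positive labels]\label{thm:mtp}
Let $Y$ be binary and totally positive, and let the labeled set be a function of the seed alone. Then every estimator with $\E[\hat T\mid Y]=T$ satisfies
\[
\Var(\hat T)\ge\frac{(\sum_i\sigma_i^2)^2}{\sum_i\pi_i\sigma_i^2}.
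\]
\end{theorem}

Positive association, which implies that all covariances are nonnegative, is not enough. Let $k$ be large and even, and put $w=\lceil\sqrt{k\log k}\rceil$. Take $k$ independent fair binary labels with sum $B$. Add the $2w$ labels $A_j=\one\{B\ge k/2-w+j\}$, $j=1,\dots,2w$. All labels are increasing functions of independent variables, so they are associated. Their total is
\[
T=k/2-w+2\sum_jA_j+e,
\]
where $|e|\le k/2$, and $e=0$ unless $|B-k/2|>w$. Hoeffding's inequality gives $\E[e^2]\le1/2$.

Label one uniformly chosen $A_J$. Independently, with probability $1/k$, label the first $k$ units, and let $O$ indicate this event. Then $\hat T=k/2-w+4wA_J+keO$ is unbiased and uses two labels on average. Its variance is at most $8w^2+k=O(k\log k)$, while the bound in Theorem~\ref{thm:mtp} would be at least $k^2/8$.

\section{Conclusion}

Attractive dependence limits what can be gained from sequential labeling and joint modeling, whatever the graph and however strong the dependence. The limit depends on the marginal distributions of the labels. For binary labels with equal inclusion probabilities, independent labeling with conditional-mean predictions is within a factor of two of every regular method. When $\gamma=1$ and the Neyman allocation gives each cluster at most one label, spreading the labels is exactly optimal. In these settings, large reductions in variance at a given cost must come from better predictions.

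The results have several limits. First, attractiveness is a real assumption, and nonnegative covariances in a pilot sample do not verify it. It is used only for the lower bounds, so the validity of cluster-robust intervals does not depend on it. Second, we have not proved Theorem~\ref{thm:mtp} for sequential rules, and we do not know whether it holds for them. Third, the target is the population mean. For the mean of a fixed archive the variation of the cluster totals drops out, and our ratios do not apply. Finally, we do not treat the estimation of $f_i$ and $\sigma_i$, or regressors that vary within a cluster.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

Let $W$ be an attractive field containing $Y$, and let $W'$, containing $Y'$, be an independent copy. Give each edge an independent uniform variable $U_e$ on $(0,1)$. We call $(W,W',U)$ a \emph{doubled field}. For $e=\{u,v\}$ put
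\[
A_e=\psi_e(W_u,W_v)\psi_e(W_u',W_v'),\qquad B_e=\psi_e(W_u',W_v)\psi_e(W_u,W_v').
\]
As in \citet{sheffield}, call $e$ \emph{open} if $U_eA_e>B_e$, and \emph{closed} otherwise. We call the connected components of the open graph \emph{patches}, to distinguish them from the clusters of the data.

If $(W_u-W_u')(W_v-W_v')\le0$, then \eqref{eq:tp2} gives $A_e\le B_e$, and $e$ is closed. Hence $\sgn(W_v-W_v')$ has a constant value $z_C\in\{-1,0,1\}$ on each patch $C$. Define
\[
H=\sum_{C\text{ contains a label node}}z_C,\qquad h(Y)=\E[H\mid Y].
\]
Then $|h|\le m$, and $h$ does not refer to any labeling rule.

To \emph{explore} a node $j$ is to reveal its patch $C$, the values $(W_C,W_C')$, and the variables
\[
\Lambda_e=U_e\,\frac{\psi_e(W_u,W_v)}{\psi_e(W_u',W_v)}\qquad\text{for edges }e=\{u,v\}\text{ with }u\in C,\ v\notin C.
\]
The denominator is almost surely positive, because $A_e>0$ and these edges are closed.

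\begin{lemma}\label{lem:restart}
Given the information revealed by exploring $j$, the restriction of $(W,W',U)$ to the graph outside $C$ is again a doubled field, with the same edge functions. In particular, $W_{C^c}$ and $W'_{C^c}$ are conditionally i.i.d.
\end{lemma}

\begin{proof}
Fix a set $D\ni j$. We have $C=D$ exactly when the open edges inside $D$ connect $D$ and every edge leaving $D$ is closed. The first condition involves only variables inside $D$.

Consider an edge $e=\{u,v\}$ leaving $D$, with $u\in D$. Write $\psi=\psi_e$. Let $a,a'$ be the two values at $u$, and $b,b'$ the two values at $v$. With $x$ the value of $U_e$, this edge contributes to the joint law on $\{C=D\}$ the factor
\begin{equation}\label{eq:edge}
\psi(a,b)\psi(a',b')\,\one\big\{0<x\le1,\ x\psi(a,b)\psi(a',b')\le\psi(a',b)\psi(a,b')\big\}\,dx .
\end{equation}
Suppose the four values of $\psi$ are positive, and substitute $\lambda=x\psi(a,b)/\psi(a',b)$. The two upper constraints become
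\[
\lambda\psi(a',b)\le\psi(a,b)\qquad\text{and}\qquad\lambda\psi(a',b')\le\psi(a,b').
\]
Thus \eqref{eq:edge} becomes, on $\lambda>0$,
\begin{equation}\label{eq:split}
\phi_e(b)\,\phi_e(b')\,d\lambda,\qquad\text{where }\phi_e(y)=\psi(a',y)\,\one\{\lambda\psi(a',y)\le\psi(a,y)\}.
\end{equation}
If one of the four values is zero, both \eqref{eq:edge} and \eqref{eq:split} are the zero measure. The function $\phi_e$ is determined by the revealed values $a,a',\lambda$.

Apply this substitution to every edge leaving $D$, and integrate out the uniform variables inside $D$. The joint law becomes a measure on the revealed variables multiplied by
\[
Q(dw_{D^c})\,Q(dw'_{D^c})\prod_{e\subseteq D^c}dx_e,
\qquad
Q(dw_{D^c})=\prod_{e\subseteq D^c}\psi_e\prod_{\substack{e=\{u,v\}\\u\in D,\,v\notin D}}\phi_e(w_v)\prod_{v\notin D}\nu_v(dw_v).
\]
The joint law has finite mass, so $Q$ has finite positive mass for almost every revealed value. Absorbing the $\phi_e$ and the normalizing constant into the $\nu_v$ puts $Q$ in the form of Definition~\ref{def:attr}.
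\end{proof}

\begin{lemma}\label{lem:rank}
If $Z\sim F$, then $R_F(Z)$ has mean zero and variance $r(F)=\frac13\big(1-\sum_aF\{a\}^3\big)$. If $F$ is random with mean distribution $\bar F$, then $\E[r(F)]\le r(\bar F)$. The same inequality holds for $d(F)=1-\sum_aF\{a\}^2$.
\end{lemma}

\begin{proof}
Let $Z_1,Z_2,Z_3$ be i.i.d.\ from $F$. Then $R_F(Z_1)=\E[\sgn(Z_1-Z_2)\mid Z_1]$ has mean zero and second moment $\E[\sgn(Z_1-Z_2)\sgn(Z_1-Z_3)]$. The sum of this product over the three cyclic permutations is $0$ if all three values are equal, and $1$ otherwise. This gives the variance. For the inequalities, restrict the sums to the atoms of $\bar F$ and apply Jensen's inequality to each term.
\end{proof}

We now run a sequential rule on $Y$, with a seed independent of the doubled field. Let $j_1,\dots,j_{|S|}$ be the requested units. Let $\G_0$ be generated by the seed, and let $\mathcal E_0=\emptyset$.

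At step $\ell=1,\dots,m$, let $N_\ell$ be the event that $\ell\le|S|$ and $j_\ell\notin\mathcal E_{\ell-1}$. On $N_\ell$, explore $j_\ell$ in the graph outside $\mathcal E_{\ell-1}$. Add its patch to $\mathcal E_{\ell-1}$ to form $\mathcal E_\ell$, and add the revealed information to $\G_{\ell-1}$ to form $\G_\ell$. Off $N_\ell$, change nothing.

All labels requested in the first $\ell-1$ steps are $\G_{\ell-1}$-measurable. Hence so are $j_\ell$ and $N_\ell$, and $\F\subseteq\G_m$. By induction with Lemma~\ref{lem:restart}, the variables outside $\mathcal E_\ell$ form a doubled field given $\G_\ell$. Its patches are the original patches outside $\mathcal E_\ell$, because its edge functions are unchanged and all edges leaving $\mathcal E_\ell$ are closed.

\emph{Step 1: unexplored patches contribute nothing.} Exchanging $W$ and $W'$ outside $\mathcal E_m$ preserves the conditional law given $\G_m$. It preserves the patches of the remaining doubled field and reverses their signs. Therefore
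\[
\E[H\mid\G_m]=\sum_\ell\Delta_\ell,\qquad \Delta_\ell=\one_{N_\ell}\sgn(Y_{j_\ell}-Y'_{j_\ell}).
\]

\emph{Step 2: averaging over the second copy.} On $\{\ell\le|S|\}$, let $F_\ell$ be the conditional law of $Y'_{j_\ell}$ given $\G_{\ell-1}$. It is also the conditional law given $(\G_{\ell-1},W)$. On $N_\ell$ this follows from conditional independence, and off $N_\ell$ the law is a point mass. Hence
\[
\zeta_\ell:=\E[\Delta_\ell\mid\G_{\ell-1},W]=\one_{N_\ell}R_{F_\ell}(Y_{j_\ell}).
\]
Since $\F$ is generated by functions of the seed and $Y$,
\begin{equation}\label{eq:proj}
\E[h(Y)\mid\F]=\E[H\mid\F]=\E\Big[\sum_\ell\Delta_\ell\,\Big|\,\F\Big]=\E\Big[\sum_\ell\zeta_\ell\,\Big|\,\F\Big].
\end{equation}
For the rule that requests only unit $i$, this says $\E[h(Y)\mid Y_i]=R_i$.

\emph{Step 3: the martingale.} The variable $\zeta_\ell$ is $\G_\ell$-measurable. On $N_\ell$, the conditional law of $Y_{j_\ell}$ given $\G_{\ell-1}$ is also $F_\ell$. By Lemma~\ref{lem:rank}, the $\zeta_\ell$ are martingale differences with
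\[
\E[\zeta_\ell^2\mid\G_{\ell-1}]=\one\{\ell\le|S|\}\,r(F_\ell).
\]
This uses that $r$ vanishes at point masses.

The event $\{\ell\le|S|\}$ and the index $j_\ell$ are functions of the seed and $W$, which are independent of $W'$. By the first statement of Step 2, the conditional mean of $F_\ell$ given the seed and $W$ is therefore the marginal law of $Y_j$, evaluated at $j=j_\ell$. Lemma~\ref{lem:rank} gives
\[
\E\Big[\Big(\sum_\ell\zeta_\ell\Big)^2\Big]=\E\Big[\sum_{\ell\le|S|}r(F_\ell)\Big]\le\E\Big[\sum_{\ell\le|S|}r_{j_\ell}\Big]=\sum_i\pi_ir_i .
\]
Together with \eqref{eq:proj} and Jensen's inequality, this proves \eqref{eq:info}.

Finally, let $\hat T$ be unbiased with finite variance. Since $\E[h]=\E[R_1]=0$,
\[
\sum_ic_i=\E[hT]=\E[h\hat T]=\Cov\big(\E[h\mid\F],\hat T\big).
\]
The Cauchy--Schwarz inequality gives \eqref{eq:gj}. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

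Let $\mathrm{KL}_G(s)$ be the Kullback--Leibler divergence of the law of the observed data under $P$ from its law under $P_{s,G}$. Put $\dot\theta_s=\E[s(T-\theta^\star m)]/\kappa$, so that $\sqrt G\{\theta^\star(P_{s,G})-\theta^\star\}\to\dot\theta_s$. We first record a form of the Cram\'er--Rao inequality.

\begin{lemma}\label{lem:cr}
Suppose $\limsup_G\mathrm{KL}_G(\delta s)\le\delta^2I/2$ for all $\delta>0$. Then every regular estimator satisfies $\kappa^2V\ge2\kappa\dot\theta_s-I$.
\end{lemma}

\begin{proof}
Let $Z$ have the limit law of the estimator, and let $\chi(z)=L\tanh(z/L)$. Apply the inequality $\E_Q[\varphi]-\log\E_{Q'}[e^\varphi]\le\mathrm{KL}(Q\|Q')$ to $\varphi=-\delta\kappa\chi(\sqrt G(\hat\theta_G-\theta^\star))$. Letting $G\to\infty$ and using regularity gives
\[
-\delta\kappa\,\E[\chi(Z)]-\log\E\big[e^{-\delta\kappa\chi(Z+\delta\dot\theta_s)}\big]\le\delta^2I/2 .
\]
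The left side is $\delta^2\{\kappa\dot\theta_s\E[\chi'(Z)]-\kappa^2\Var(\chi(Z))/2\}+O(\delta^3)$. Since $\chi$ is $1$-Lipschitz, $\Var(\chi(Z))\le V$. Let $\delta\to0$ and then $L\to\infty$.
\end{proof}

\emph{The score.} Put $c=\sum_ic_i$ and $\rho=\sum_i\pi_ir_i$, and let $\mathcal A=\{c^2/\rho\ge\tau^2/\alpha\}$. Fix $K$. Let $T_K$ be $T$ clipped to $[-K,K]$, and put $\tau_K^2=\Var(T_K\mid X)$. Define
\[
a=\one_{\mathcal A}\,\one\{m\le K\}\min\{c/\rho,K\},\qquad b=\one_{\mathcal A^c}\min\{1/\alpha,K\}.
\]
Let $s_0(X)$ be bounded with mean zero, and let $h$ come from Theorem~\ref{thm:info} applied given $X$. The function
\[
s=s_0+a\,h+b\,(T_K-\E[T_K\mid X])
\]
is bounded and has mean zero.

\emph{The likelihood ratio.} The event that the protocol labels a given set of units is determined by the seed, the predictors, and the labels in that set. Given the observed data, the unlabeled values therefore have the same conditional law as if that set had been fixed in advance. In particular, they are independent across clusters.

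Let $S_g$ be the labeled set in cluster $g$, and let $M_g$ be $\E[s\mid X_g,Y_{g,D}]$ evaluated at $D=S_g$. The likelihood ratio of the data under $P_{\delta s,G}$ is then $\prod_g(1+\delta M_g/\sqrt G)$.

\emph{The information.} Condition on the seed, all predictors, and all labels outside cluster $g$. The protocol then acts on cluster $g$ as a sequential rule, and whether it opens that cluster is already determined. It follows that $\E[M_g\mid X_g]=s_0(X_g)$. Using Theorem~\ref{thm:info} on $\mathcal A$ and Jensen's inequality on $\mathcal A^c$,
\[
\frac1G\sum_g\E[M_g^2]\le\E\Big[s_0^2+a^2\sum_i\pi_i^{(G)}r_i+b^2\alpha^{(G)}\tau_K^2\Big]\ \longrightarrow\ I:=\E[s_0^2+a^2\rho+b^2\alpha\tau_K^2].
\]
The $M_g$ are uniformly bounded and have mean zero. Since $-\log(1+x)\le-x+x^2/2+|x|^3$ for $|x|\le1/2$, Lemma~\ref{lem:cr} applies with this $I$.

\emph{The bound.} We have $\Cov(h,T\mid X)=c$. Also $\Cov(T_K,T\mid X)\ge\tau_K^2$, because $T_K$ and $T-T_K$ are both nondecreasing in $T$. Write $\bar f=\sum_i(f_i-\theta^\star)$. Since $a\rho\le c$ and $b\alpha\le1$,
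\[
\kappa^2V\ge2\kappa\dot\theta_s-I\ge\E[2s_0\bar f-s_0^2]+\E[ac+b\tau_K^2].
\]
Let $s_0\to\bar f$ in $L^2$, so that the first term tends to $V_X$. As $K\to\infty$, the integrand in the second term tends to $\max\{c^2/\rho,\tau^2/\alpha\}$. Fatou's lemma gives \eqref{eq:bound}.

For the estimands of Section~\ref{sec:general}, $\kappa\dot\theta_s=\E[s(\beta T+\beta_0)]$. Multiply $a$ and $b$ by $\beta\one\{|\beta|\le K\}$ in the definition of $s$, and take $\bar f=\beta\sum_if_i+\beta_0$. The integrand $ac+b\tau_K^2$ is then multiplied by $\beta^2\one\{|\beta|\le K\}$, and the rest is unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

Use the notation of Appendix~\ref{app:info}. For $|t|<1$ let $L_t=\prod_C(1+tz_C)$, where the product is over patches that contain a label node.

Extend any sequential rule so that, after it stops, it requests the remaining labels in a fixed order. For the extended rule, $L_t=\prod_{\ell\le m}(1+t\Delta_\ell)$. Each $\Delta_\ell$ is conditionally symmetric given $\G_{\ell-1}$, so the partial products form a martingale. Hence $\E[L_t]=1$ and
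\[
\E[L_t\mid\G_{|S|}]=\prod_{\ell\le|S|}(1+t\Delta_\ell).
\]

Define $P_t$ by keeping the law of $X$ and reweighting the doubled field by $L_t$. The rule that requests only unit $i$ shows that $Y_i$ has conditional density $1+tR_i$ relative to $P$. Thus $P_t\in\mathcal N(P)$, and $\theta^\star(P_t)=\theta^\star+t\bar c$ with $\bar c=\E[\sum_ic_i]/\kappa$.

Given all predictors, the $G$ clusters form one attractive field, whose weight $L_t$ is the product of the cluster weights. The protocol is a sequential rule on this field. By the data processing inequality, the divergence of the observed data under $P$ from the observed data under $P_t$ is at most
\[
-\E\Big[\sum_{\ell\le|S|}\log(1+t\Delta_\ell)\Big]=-\tfrac12\log(1-t^2)\,\E\Big[\sum_{\ell\le|S|}d(F_\ell)\Big]\le-\tfrac12n_*\log(1-t^2).
\]
The last inequality follows from Lemma~\ref{lem:rank}, as in Step 3.

For $|t|\le t_0=(2n_*)^{-1/2}$, this divergence is at most $n_*t^2$. By Pinsker's inequality, the interval contains $\theta^\star+t\bar c$ with $P$-probability at least $0.95-|t|\sqrt{n_*/2}$. Expected length is the integral of the probability of containing each point \citep{pratt}. It is therefore at least
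\[
\bar c\int_{-t_0}^{t_0}\big(0.95-|t|\sqrt{n_*/2}\big)\,dt=1.4\,\bar c\,t_0. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:design} and Table~\ref{tab:gamma}}

Let $J$ denote the maximum in \eqref{eq:bound}, so that $\kappa^2V\ge V_X+\E[J]$. Since $V<\infty$, both $n(X)$ and $\alpha$ are almost surely positive wherever some $\sigma_i$ is positive. We compare $J$ with $\Var(\hat T\mid X)$ and apply \eqref{eq:ppivar}.

(a) Here $J\ge\tau^2$ and $J\ge\sum_i\sigma_i^2/\mu$. Independent labeling gives
\[
\Var(\hat T\mid X)=\tau^2+\frac{1-\mu}{\mu}\sum_i\sigma_i^2\le(2-\mu)J .
\]

(b) By \eqref{eq:gamma}, $J\ge\gamma(\sum_i\sigma_i)^2/n(X)$. The statements about cost follow from the definition of $q_i$, and
\[
\Var(\hat T\mid X)=\frac1\alpha\Big\{\tau^2+\sum_{i:\sigma_i>0}\sigma_i^2\Big(\frac1{q_i}-1\Big)\Big\}\le\frac{\tau^2}{\alpha}+\frac{(\sum_i\sigma_i)^2}{n(X)}\le\Big(1+\frac1\gamma\Big)J .
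\]

(c) With at most one label there are no cross terms, so
\[
\E[\Var(\hat T\mid X)]=\E\Big[\sum_i\frac{\sigma_i^2}{\pi_i^*}\Big]=\frac{(\E\sum_i\sigma_i)^2}{\bar n}\le\E\Big[\frac{(\sum_i\sigma_i)^2}{n(X)}\Big]\le\frac{\E[J]}{\gamma}.
\]
The first inequality is Cauchy--Schwarz.

The first row of Table~\ref{tab:gamma} follows from $c_i=r_i=\sigma_i^2$. The other rows use $r_i\le1/3$. We have $c_i=\sigma_i/\sqrt3$ for a uniform label and $c_i=\sigma_i/\sqrt\pi$ for a Gaussian label. For the last row, $D=Y_i-Y_i'$ has $\E[D^2]=2\sigma_i^2$ and $\E[D^4]\le(2K+6)\sigma_i^4$. H\"older's inequality gives $(\E|D|)^2\ge(\E[D^2])^3/\E[D^4]$, so $c_i^2\ge\sigma_i^2/(K+3)$. \qed

\subsection{Proof of Theorem~\ref{thm:mtp}}

We use the folding operation of \citet{bg}, which \citet{gandolfi} iterated to give a proof of the FKG inequality. Here we also fold the estimator and keep track of its variance.

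Let $Q_0$ be the law of $Y$. For $k\ge1$, draw $Y^k$ and $\tilde Y^k$ independently from $Q_{k-1}$, independently of the seed. Let $D_k$ be the set where they differ, and let $\iota_k$ flip the coordinates in $D_k$. Define
\[
Q_k(y)\ \propto\ Q_{k-1}(y)\,Q_{k-1}(\iota_ky)\,\one\{Y^k\wedge\tilde Y^k\le y\le Y^k\vee\tilde Y^k\}.
\]
This is the conditional law of $Y^k$ given the meets and joins of the first $k$ pairs. It is invariant under $\iota_k$. It is totally positive, because $\iota_k$ exchanges meets and joins on this interval. Also $D_{k+1}\subseteq D_k$.

For a function $\phi_0$ of the labels, put $\phi_k(y)=\{\phi_{k-1}(y)-\phi_{k-1}(\iota_ky)\}/2$. Since $\iota_kY^k=\tilde Y^k$, the second moment of $\phi_k(Y^k)$ given the earlier steps is half the variance of $\phi_{k-1}$ under $Q_{k-1}$. For $k\ge1$, $\phi_k$ has mean zero under $Q_k$. By induction,
\begin{equation}\label{eq:fold}
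2^k\,\E[\phi_k(Y^k)^2]=\Var(\phi_0(Y)).
\end{equation}
For $\phi_0(y)=y_i$ we have $\phi_k(y)=(y_i-\frac12)\one\{i\in D_k\}$. Hence $2^k\Pb(i\in D_k)=4\sigma_i^2$.

Next we show that $Y^k$ is nearly always constant on $D_k$. If $i,j\in D_k$, both coordinates are fair under $Q_k$. They are nonnegatively correlated by the FKG inequality \citep{fkg}, which says that increasing functions have nonnegative covariance under a totally positive law. So $\delta=Q_k(y_i\ne y_j)\le1/2$. Given $Q_k$, the event $\{i,j\in D_{k+1},\ Y_i^{k+1}\ne Y_j^{k+1}\}$ has probability $2(\delta/2)^2\le\delta/4$. Thus
\[
\Pb(i,j\in D_k,\ Y_i^k\ne Y_j^k)\le4^{1-k}.
\]
The folded total is $T_k(Y^k)=\sum_{i\in D_k}(Y_i^k-\frac12)$. Its absolute value equals $|D_k|/2$ outside an event of probability at most $m^24^{1-k}$. Therefore
\begin{equation}\label{eq:foldT}
2^k\,\E|T_k(Y^k)|\longrightarrow2\sum_i\sigma_i^2 .
\end{equation}

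Now fold $\hat T$ separately for each value of the seed. Folding is linear and evaluates functions only on the support of $Q_0$. So the average of $\hat T_k(Y^k)$ over the seed is $T_k(Y^k)$. The function $\hat T_{k-1}$ depends only on the coordinates in $S$, so $\hat T_k=0$ when $D_k\cap S=\emptyset$. By the Cauchy--Schwarz inequality and \eqref{eq:fold},
\[
\big(2^k\,\E|T_k(Y^k)|\big)^2\le2^k\,\E[\hat T_k(Y^k)^2]\cdot2^k\,\Pb(D_k\cap S\ne\emptyset)\le\Var(\hat T)\cdot4\sum_i\pi_i\sigma_i^2 .
\]
Letting $k\to\infty$ and using \eqref{eq:foldT} completes the proof. \qed

\begin{thebibliography}{99}
\small

\bibitem[Angelopoulos et~al.(2023)]{ppi}
Angelopoulos, A.~N., Bates, S., Fannjiang, C., Jordan, M.~I., and Zrnic, T. (2023). Prediction-powered inference. \emph{Science}, 382:669--674.

\bibitem[Angelopoulos et~al.(2024)]{ppipp}
Angelopoulos, A.~N., Duchi, J.~C., and Zrnic, T. (2024). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

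\bibitem[Armstrong(2022)]{armstrong}
Armstrong, T.~B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

\bibitem[Berrett(2024)]{berrett}
Berrett, T.~B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

\bibitem[Broska and Howes(2026)]{bh}
Broska, D. and Howes, M. (2026). Cluster-robust prediction-powered inference. arXiv:2610.09601.

\bibitem[Chayes et~al.(1998)]{cmr}
Chayes, L., Machta, J., and Redner, O. (1998). Graphical representations for Ising systems in external fields. \emph{Journal of Statistical Physics}, 93:17--32.

\bibitem[Cowen-Breen et~al.(2026)]{multippi}
Cowen-Breen, C., Agarwal, A., Bates, S., Cohen, W.~W., Eisenstein, J., Globerson, A., and Fisch, A. (2026). Multiple-prediction-powered inference. arXiv:2603.27414.

\bibitem[Duminil-Copin et~al.(2019)]{drt}
Duminil-Copin, H., Raoufi, A., and Tassion, V. (2019). Sharp phase transition for random-cluster and Potts models via decision trees. \emph{Annals of Mathematics}, 189:75--99.

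\bibitem[Fortuin et~al.(1971)]{fkg}
Fortuin, C.~M., Kasteleyn, P.~W., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \emph{Communications in Mathematical Physics}, 22:89--103.

\bibitem[Galicza and Pete(2024)]{gp}
Galicza, P. and Pete, G. (2024). Sparse reconstruction in spin systems II: Ising and other factor of IID measures. arXiv:2406.09232.

\bibitem[Gandolfi(2018)]{gandolfi}
Gandolfi, A. (2018). FKG (and other inequalities) via (generalized) FK representation (and iterated folding). arXiv:1801.00621.

\bibitem[Godambe and Joshi(1965)]{gj}
Godambe, V.~P. and Joshi, V.~M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. \emph{Annals of Mathematical Statistics}, 36:1707--1722.

\bibitem[Ma and Cand\`es(2026)]{opal}
Ma, V.~L. and Cand\`es, E.~J. (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.

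\bibitem[Mukerjee and Sengupta(1989)]{ms}
Mukerjee, R. and Sengupta, S. (1989). Optimal estimation of finite population total under a general correlated model. \emph{Biometrika}, 76:789--794.

\bibitem[O'Donnell and Servedio(2007)]{os}
O'Donnell, R. and Servedio, R.~A. (2007). Learning monotone decision trees in polynomial time. \emph{SIAM Journal on Computing}, 37:827--844.

\bibitem[Pratt(1961)]{pratt}
Pratt, J.~W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association}, 56:549--567.

\bibitem[Robins et~al.(1994)]{rrz}
Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

\bibitem[Sheffield(2005)]{sheffield}
Sheffield, S. (2005). Random surfaces. \emph{Ast\'erisque}, 304. arXiv:math/0304049.

\bibitem[Thompson(1990)]{thompson}
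Thompson, S.~K. (1990). Adaptive cluster sampling. \emph{Journal of the American Statistical Association}, 85:1050--1059.

\bibitem[van den Berg(1993)]{vdb}
van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Communications in Mathematical Physics}, 152:161--166.

\bibitem[van den Berg and Gandolfi(2013)]{bg}
van den Berg, J. and Gandolfi, A. (2013). BK-type inequalities and generalized random-cluster representations. \emph{Probability Theory and Related Fields}, 157:157--181.

\bibitem[Xu et~al.(2025)]{ray}
Xu, Q., Testa, L., Lei, J., and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.

\bibitem[Zacks(1969)]{zacks}
Zacks, S. (1969). Bayes sequential designs of fixed size samples from finite populations. \emph{Journal of the American Statistical Association}, 64:1342--1349.

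\bibitem[Zrnic and Cand\`es(2024)]{active}
Zrnic, T. and Cand\`es, E.~J. (2024). Active statistical inference. In \emph{Proceedings of the 41st International Conference on Machine Learning}.

\end{thebibliography}
\end{document}
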